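\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Z}{\mathbf{Z}_+}

\title{A renewal proof for birth-death processes\\ with two types of catastrophes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a non-explosive birth-death process which is sent to $0$ at rate
$\alpha$ and to $1$ at rate $\beta$, where $\alpha+\beta>0$. J.~Li determined
the joint law of the time and the type of the first catastrophe that changes
the state, in terms of the resolvent of the process without catastrophes. We
give a short proof of this theorem. It consists of conditioning on the first
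catastrophe, whether or not it changes the state, and solving two linear
equations. Li's formulas for the transition function and for the first two
moments follow by the same method.
\end{abstract}

{\small\noindent AMS Subject Classification: Primary 60J27; Secondary 60J35.}

\section{Introduction}

Birth-death processes are basic models for populations and queues; see
Anderson~\cite{A} for the general theory. Catastrophes are added to them in
order to describe sudden large losses.

Brockwell, Gani and Resnick~\cite{BGR} studied population models of this kind,
and Pakes~\cite{P} and Economou and Fakinos~\cite{EF} treated general Markov
chains. Di Crescenzo, Giorno, Nobile and Ricciardi~\cite{DGNR1,DGNR2} found the
law of the first \emph{effective} catastrophe time, that is, the first time a
catastrophe changes the state, when all catastrophes lead to the bottom state.
Kataria and Pote~\cite{KP} recently applied their formulas to time-changed
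processes. Li~\cite{Li} solved the problem for two types of catastrophes. The
proof in \cite{Li}, which is the only one we know for two types, follows the
plan of \cite{DGNR1}. A trial solution is substituted into the infinite system
of forward equations of an absorbed chain, separately for the initial states
$0$, $1$ and $j\geq2$. A second calculation then rewrites the answer in terms
of the process without catastrophes.

Our aim is a simpler proof of Li's main result, the law of the first effective
catastrophe \cite[Theorem~3.3]{Li}, together with the resolvent formula
\cite[Theorem~3.2]{Li} that makes it explicit. These are Theorems~\ref{th:main}
and~\ref{th:phi} below. The first catastrophe is either effective, or else it
starts the same problem afresh from $0$ or $1$. So there are only two unknowns,
and all initial states can be treated at once. No Kolmogorov equation has to be
solved, and no question of uniqueness for an infinite system arises. We also
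recover Theorems~2.1, 3.1, 3.4 and Corollary~3.1 of \cite{Li}.

The formulas are Li's and the tools are standard. Conditioning on the first
restart is the ``first renewal equation'' of stochastic resetting; see Evans,
Majumdar and Schehr~\cite{EMS}, and Wang, Chen and Huang~\cite{WCH} for several
restart states. Lemma~\ref{le:solve} is a rank-two case of the
Sherman--Morrison--Woodbury formula~\cite{H}. Our contribution is to apply these
tools to effective catastrophes. None of the results on catastrophes or
resetting cited above is used in the proofs.

The model is as follows.

\begin{definition}
Let $\hat Q=(\hat q_{ij})$ be the conservative birth-death $q$-matrix on
$\Z=\{0,1,2,\dots\}$ with birth rates $\lambda_i>0$ $(i\geq0)$ and death rates
$\mu_i>0$ $(i\geq1)$, and let $\alpha,\beta\geq0$. The \emph{birth-death
process with two types of catastrophes} is the Markov chain $\{N_t:t\geq0\}$
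whose conservative $q$-matrix $Q$ has off-diagonal entries
\[
q_{ij}=\hat q_{ij}+\alpha\delta_{j,0}+\beta\delta_{j,1},\qquad i\neq j.
\]
We write $p_{j,n}(t)$ for its transition function and
$\pi_{j,n}(\lambda)=\int_0^\infty e^{-\lambda t}p_{j,n}(t)\,dt$ for its
resolvent. The corresponding objects for $\hat Q$ are $\hat N_t$,
$\hat p_{j,n}(t)$ and $\hat\pi_{j,n}(\lambda)$.
\end{definition}

\begin{remark}
Throughout, $\gamma:=\alpha+\beta>0$ and $\hat N$ does not explode. Both
assumptions are implicit in \cite{Li}, which divides by $\gamma$, uses honesty,
and identifies processes by their $q$-matrices. Explosive rates are discussed
in Remark~\ref{re:general}.
\end{remark}

\section{The transition function}

Put $c_0=\alpha$ and $c_1=\beta$. We realize $N$, started from $j$, in the
usual way. Take three independent objects: a copy of $\hat N$ started from $j$,
an exponential time $T$ of rate $\gamma$, and a type $K\in\{0,1\}$ with
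$P(K=k)=c_k/\gamma$. Set $N_t=\hat N_t$ for $t<T$. At time $T$ a catastrophe of
type $K$ occurs, and the construction is repeated independently from the
state~$K$. The resulting chain has jump rates $q_{ij}$. It does not explode,
since a bounded interval contains only finitely many catastrophes. We denote its
law by $P_j$.

The catastrophe at $T$ is \emph{effective} if $\hat N_T\neq K$, and likewise for
later catastrophes. For $\lambda\geq0$ we abbreviate
\[
r_{jn}=\hat\pi_{j,n}(\lambda+\gamma).
\]
Since $\hat N$ is honest,
\begin{equation}\label{eq:sum}
\sum_{n\geq0}r_{jn}=\frac1{\lambda+\gamma}.
\end{equation}

\begin{lemma}\label{le:first}
For $j,n\geq0$, $k\in\{0,1\}$ and $\lambda\geq0$,
\[
E_j\int_0^Te^{-\lambda t}\mathbf 1_{\{N_t=n\}}\,dt=r_{jn},
\qquad
E_j\big[e^{-\lambda T};\,\hat N_T=n,\ K=k\big]=c_kr_{jn}.
\]
\end{lemma}

\begin{proof}
We have $P(T>t)=e^{-\gamma t}$ and $P(T\in dt,K=k)=c_ke^{-\gamma t}dt$. By
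independence, the two expectations are the integrals of
$e^{-\lambda t}\hat p_{j,n}(t)$ against $e^{-\gamma t}dt$ and
$c_ke^{-\gamma t}dt$, respectively.
\end{proof}

A first consequence is \cite[Theorem~2.1]{Li}, which is also a special case of
Avrachenkov, Piunovskiy and Zhang~\cite[Theorem~1]{APZ}. In Section~3 it is
needed only to translate our formulas into Li's notation.

\begin{theorem}\label{th:p}
For $j,n\geq0$, $\lambda>0$ and $t\geq0$,
\begin{align}
\pi_{j,n}(\lambda)&=r_{jn}+\frac{\alpha r_{0n}+\beta r_{1n}}{\lambda},
\label{eq:pi}\\
p_{j,n}(t)&=e^{-\gamma t}\hat p_{j,n}(t)
+\int_0^te^{-\gamma s}\big[\alpha\hat p_{0,n}(s)+\beta\hat p_{1,n}(s)\big]ds.
\label{eq:p}
\end{align}
\end{theorem}

\begin{proof}
Split $E_j\int_0^\infty e^{-\lambda t}\mathbf 1_{\{N_t=n\}}dt$ at $T$. By
Lemma~\ref{le:first} and \eqref{eq:sum},
\[
\pi_{j,n}(\lambda)=r_{jn}+y,\qquad\text{where}\quad
y=\frac{\alpha\pi_{0,n}(\lambda)+\beta\pi_{1,n}(\lambda)}{\lambda+\gamma}.
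\]
Inserting the cases $j=0,1$ into the definition of $y$ gives
$\lambda y=\alpha r_{0n}+\beta r_{1n}$, which proves \eqref{eq:pi}. The two
sides of \eqref{eq:p} are continuous in $t$, and by \eqref{eq:pi} they have the
same Laplace transform.
\end{proof}

\section{The time of the first effective catastrophe}

For the process started from $j$, let $C_{j,k}$ be the time of the first
effective catastrophe of type $k$, with $C_{j,k}=\infty$ if there is none. Let
$C_j=C_{j,0}\wedge C_{j,1}$. For $\lambda\geq0$ define
\[
\phi_{j,n}(\lambda)=E_j\int_0^{C_j}e^{-\lambda t}\mathbf 1_{\{N_t=n\}}\,dt,
\qquad
\Delta_{j,k}(\lambda)=E_j\big[e^{-\lambda C_j};\,C_{j,k}<C_{j,1-k}\big],
\]
and put $\Delta_j=\Delta_{j,0}+\Delta_{j,1}$. Thus $(\phi_{j,n})_{j,n\geq0}$ is
the resolvent on $\Z$ of the chain absorbed at its first effective catastrophe,
called the $\tilde Q$-resolvent in \cite{Li}. We often omit the
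argument~$\lambda$.

As functions of $j$, both $\phi_{j,n}$ and $\Delta_{j,k}$ will satisfy an
equation of the form
\begin{equation}\label{eq:renewal}
f_j=g_j+\alpha r_{j0}f_0+\beta r_{j1}f_1,\qquad j\geq0.
\end{equation}
To solve it, set
\begin{equation}\label{eq:W}
W=\begin{pmatrix}1-\alpha r_{00}&-\beta r_{01}\\
-\alpha r_{10}&1-\beta r_{11}\end{pmatrix},
\qquad
(u_j,v_j)=(\alpha r_{j0},\beta r_{j1})\,W^{-1}.
\end{equation}
Explicitly, with $D=\det W$,
\begin{equation}\label{eq:uv}
u_j=\frac{\alpha(1-\beta r_{11})r_{j0}+\alpha\beta r_{10}r_{j1}}{D},
\qquad
v_j=\frac{\beta(1-\alpha r_{00})r_{j1}+\alpha\beta r_{01}r_{j0}}{D}.
\end{equation}

\begin{lemma}\label{le:solve}
Let $\lambda\geq0$. Then $D>0$. If real sequences $f$ and $g$ satisfy
\eqref{eq:renewal}, then
\[
f_j=g_j+u_jg_0+v_jg_1,\qquad j\geq0.
\]
\end{lemma}

\begin{proof}
Irreducibility gives $r_{i2}>0$, so
$\alpha r_{i0}+\beta r_{i1}<\gamma\sum_nr_{in}\leq1$ by \eqref{eq:sum}. Hence
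$1-\alpha r_{00}>\beta r_{01}\geq0$ and $1-\beta r_{11}>\alpha r_{10}\geq0$, and
so $D>0$. The cases $j=0,1$ of \eqref{eq:renewal} say that
$(f_0,f_1)^\top=W^{-1}(g_0,g_1)^\top$. Substitute this into \eqref{eq:renewal}.
\end{proof}

We apply the lemma first to the resolvent. Part (ii) of the next theorem puts
the answer in the form of \cite[Theorem~3.2]{Li}.

\begin{theorem}\label{th:phi}
{\rm(i)} For $j,n\geq0$ and $\lambda\geq0$,
\begin{equation}\label{eq:phi}
\phi_{j,n}=r_{jn}+u_jr_{0n}+v_jr_{1n}.
\end{equation}
Moreover, $u_j=\alpha\phi_{j,0}$ and $v_j=\beta\phi_{j,1}$.

{\rm(ii)} For $\lambda>0$ put $A_{jn}=1-\lambda\pi_{j,n}(\lambda)$ and
\begin{align*}
H&=\lambda^{-1}\big[(\lambda+\alpha A_{00})(\lambda+\beta A_{11})
-\alpha\beta A_{10}A_{01}\big],\\
U_j&=\alpha(\lambda+\gamma)\big[(1-\beta r_{11})r_{j0}+\beta r_{10}r_{j1}\big],\\
V_j&=\beta(\lambda+\gamma)\big[(1-\alpha r_{00})r_{j1}+\alpha r_{01}r_{j0}\big].
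\end{align*}
Then $H=(\lambda+\gamma)D$ and $\phi_{j,n}=r_{jn}+(U_jr_{0n}+V_jr_{1n})/H$.
\end{theorem}

\begin{proof}
(i) Let $\lambda>0$, so that $\phi_{j,n}\leq1/\lambda$ is finite. Split the
integral defining $\phi_{j,n}$ at $T$. If $\hat N_T\neq K$, then $C_j=T$ and
nothing remains. If $\hat N_T=K=k$, then the catastrophe is ineffective and the
process starts afresh from $k$. Lemma~\ref{le:first} therefore gives
\[
\phi_{j,n}=r_{jn}+\alpha r_{j0}\phi_{0,n}+\beta r_{j1}\phi_{1,n},
\]
and Lemma~\ref{le:solve} yields \eqref{eq:phi}. The case $\lambda=0$ follows by
monotone convergence, because $D>0$ there too. Finally, the two coordinates of
$(u_j,v_j)W=(\alpha r_{j0},\beta r_{j1})$ read
\[
u_j=\alpha(r_{j0}+u_jr_{00}+v_jr_{10})=\alpha\phi_{j,0},\qquad
v_j=\beta(r_{j1}+u_jr_{01}+v_jr_{11})=\beta\phi_{j,1}.
\]

(ii) By \eqref{eq:pi}, $A_{jn}=1-\lambda r_{jn}-\alpha r_{0n}-\beta r_{1n}$.
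Hence, entry by entry,
\begin{equation}\label{eq:factor}
\Gamma:=\begin{pmatrix}\lambda+\alpha A_{00}&\beta A_{01}\\
\alpha A_{10}&\lambda+\beta A_{11}\end{pmatrix}=LW,
\qquad\text{where}\quad
L=\begin{pmatrix}\lambda+\alpha&\beta\\ \alpha&\lambda+\beta\end{pmatrix}.
\end{equation}
Taking determinants gives $\lambda H=\lambda(\lambda+\gamma)D$. By
\eqref{eq:uv}, $U_j/H=u_j$ and $V_j/H=v_j$.
\end{proof}

Summing \eqref{eq:phi} over $n$ and using \eqref{eq:sum}, we obtain for
$\lambda\geq0$
\begin{equation}\label{eq:S}
S_j(\lambda):=\int_0^\infty e^{-\lambda t}P_j(C_j>t)\,dt
=\frac{1+u_j+v_j}{\lambda+\gamma}
=\frac{1+\alpha\phi_{j,0}+\beta\phi_{j,1}}{\lambda+\gamma}.
\end{equation}
In particular $E[C_j]=S_j(0)<\infty$. We come to the main theorem.

\begin{theorem}\label{th:main}
Let $j\geq0$. For $k=0,1$, the function
$t\mapsto P(C_j\leq t,\,C_{j,k}<C_{j,1-k})$ has a continuous derivative
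$d_{j,k}$, whose Laplace transform is $\Delta_{j,k}$. The time $C_j$ has density
$d_{j,0}+d_{j,1}$, with transform $\Delta_j$. For $\lambda>0$,
\begin{align*}
\Delta_{j,0}(\lambda)&=
\frac{\alpha(\lambda+\beta)(1-\lambda\phi_{j,0}(\lambda))
-\alpha\beta(1-\lambda\phi_{j,1}(\lambda))}{\lambda(\lambda+\gamma)},\\
\Delta_{j,1}(\lambda)&=
\frac{\beta(\lambda+\alpha)(1-\lambda\phi_{j,1}(\lambda))
-\alpha\beta(1-\lambda\phi_{j,0}(\lambda))}{\lambda(\lambda+\gamma)},\\
\Delta_j(\lambda)&=
\frac{\alpha(1-\lambda\phi_{j,0}(\lambda))
+\beta(1-\lambda\phi_{j,1}(\lambda))}{\lambda+\gamma},
\end{align*}
with $\phi_{j,0}$ and $\phi_{j,1}$ as in Theorem~\ref{th:phi}. Furthermore,
\begin{align*}
P(C_{j,0}<C_{j,1})&=\frac{\alpha}{\gamma}
\big[1+\beta(\phi_{j,1}(0)-\phi_{j,0}(0))\big],\\
P(C_{j,1}<C_{j,0})&=\frac{\beta}{\gamma}
\big[1+\alpha(\phi_{j,0}(0)-\phi_{j,1}(0))\big].
\end{align*}
\end{theorem}

\begin{proof}
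Let $\lambda\geq0$. The first catastrophe is effective and of type $k$ exactly
when $K=k\neq\hat N_T$. By Lemma~\ref{le:first}, this event contributes
$c_k\sum_{n\neq k}r_{jn}$ to $\Delta_{j,k}$. An effective catastrophe of the
other type contributes nothing, and an ineffective one restarts the process as
before. Thus, by \eqref{eq:sum},
\[
\Delta_{j,k}=c_k\Big(\frac1{\lambda+\gamma}-r_{jk}\Big)
+\alpha r_{j0}\Delta_{0,k}+\beta r_{j1}\Delta_{1,k}.
\]
Lemma~\ref{le:solve}, \eqref{eq:phi} and \eqref{eq:S} give
\begin{equation}\label{eq:Delta}
\Delta_{j,k}=c_k\Big(\frac{1+u_j+v_j}{\lambda+\gamma}
-r_{jk}-u_jr_{0k}-v_jr_{1k}\Big)=c_k(S_j-\phi_{j,k}).
\end{equation}
The right side is the Laplace transform of
\[
d_{j,k}(t):=c_kP_j(C_j>t,\ N_t\neq k).
\]
This function is continuous, since almost surely no jump occurs at a given time.
The assertions about densities now follow from the uniqueness theorem for
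Laplace transforms and the finiteness of $C_j$.

Put $l=1-k$ and insert the last expression of \eqref{eq:S} into
\eqref{eq:Delta}:
\[
\Delta_{j,k}=\frac{c_k\big[1+c_l\phi_{j,l}-(\lambda+c_l)\phi_{j,k}\big]}
{\lambda+\gamma}.
\]
At $\lambda=0$ this gives the two probabilities. For $\lambda>0$ the bracket
equals
$\lambda^{-1}[(\lambda+c_l)(1-\lambda\phi_{j,k})-c_l(1-\lambda\phi_{j,l})]$.
This gives the formulas for $\Delta_{j,0}$ and $\Delta_{j,1}$, and their sum is
the formula for $\Delta_j$.
\end{proof}

The moments \cite[Theorem~3.4]{Li} can be read off from \eqref{eq:S}.

\begin{theorem}\label{th:moments}
For $j\geq0$,
\begin{align*}
E[C_j]&=\frac{1+\alpha\phi_{j,0}(0)+\beta\phi_{j,1}(0)}{\gamma},\\
E[C_j^2]&=\frac{2}{\gamma^2}\Big[1+\alpha\phi_{j,0}(0)+\beta\phi_{j,1}(0)
-\gamma\big(\alpha\phi'_{j,0}(0)+\beta\phi'_{j,1}(0)\big)\Big].
\end{align*}
\end{theorem}

\begin{proof}
Each $r_{jn}$ is analytic for $\lambda>-\gamma$, and $D>0$ at $\lambda=0$. So
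the right sides of \eqref{eq:phi} and \eqref{eq:S} are analytic near $0$. We have
$E[C_j]=S_j(0)$ and, by monotone convergence,
$E[C_j^2]=2\int_0^\infty tP_j(C_j>t)\,dt=-2S_j'(0)$. Now use \eqref{eq:S}.
\end{proof}

With a single type of catastrophe we obtain \cite[Corollary~3.1]{Li}, which goes
back to Di Crescenzo et al.~\cite{DGNR2}.

\begin{corollary}
Suppose that $\beta=0$ and $k=0$, or that $\alpha=0$ and $k=1$. Put
$\theta=1-\gamma\hat\pi_{k,k}(\gamma)$. Then for $j\geq0$,
\begin{align*}
E[C_j]&=\frac1\gamma+\frac{\hat\pi_{j,k}(\gamma)}{\theta},\\
E[C_j^2]&=\frac2{\gamma^2}\left(1+\frac{\gamma\hat\pi_{j,k}(\gamma)}{\theta}
-\frac{\gamma^2\hat\pi'_{j,k}(\gamma)}{\theta}
-\frac{\gamma^3\hat\pi_{j,k}(\gamma)\hat\pi'_{k,k}(\gamma)}{\theta^2}\right).
\end{align*}
\end{corollary}

\begin{proof}
Here \eqref{eq:uv} and Theorem~\ref{th:phi}(i) give
$\phi_{j,k}=r_{jk}/(1-\gamma r_{kk})$. Insert this function and its derivative
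at $\lambda=0$ into Theorem~\ref{th:moments}.
\end{proof}

\begin{remark}
The intermediate result \cite[Theorem~3.1]{Li} expresses $\phi$ through $\pi$.
We did not need it, but it follows from \eqref{eq:factor}. Let $\lambda>0$,
$z=(\pi_{0,n},\pi_{1,n})^\top$ and
$x=(\lambda u_j-\alpha,\lambda v_j-\beta)$. By \eqref{eq:pi},
$\lambda z=L(r_{0n},r_{1n})^\top$. By \eqref{eq:W} and the expression for
$A_{jn}$ used in \eqref{eq:factor}, $xW=-(\alpha A_{j0},\beta A_{j1})$.
Subtracting \eqref{eq:pi} from \eqref{eq:phi} therefore gives
\[
\phi_{j,n}-\pi_{j,n}=xL^{-1}z=xW\Gamma^{-1}z
=-(\alpha A_{j0},\beta A_{j1})\,\Gamma^{-1}z.
\]
For $j=0,1$ the vectors $(\alpha A_{j0},\beta A_{j1})$ are the rows of
$\Gamma-\lambda I$, so $(\phi_{0,n},\phi_{1,n})^\top=\lambda\Gamma^{-1}z$. Since
\[
\Gamma^{-1}=\frac1{\lambda H}
\begin{pmatrix}\lambda+\beta A_{11}&-\beta A_{01}\\
-\alpha A_{10}&\lambda+\alpha A_{00}\end{pmatrix},
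\]
these are formulas (3.5)--(3.9) of \cite{Li}.
\end{remark}

\begin{remark}\label{re:general}
The transform and moment formulas use only three facts about $\hat N$:
Lemma~\ref{le:first}, the identity \eqref{eq:sum}, and $r_{02},r_{12}>0$. They
therefore hold, with the same proofs, when $\hat N$ is a measurable version of
any honest irreducible continuous-time Markov chain on $\Z$ and $N$ is defined by
the construction of Section~2. In particular, if the birth and death rates are
explosive, they hold for every honest $\hat Q$-process.
\end{remark}

\end{document}
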